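# The Subset Rate Is Optimal for Aggregated Variational Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational median posterior of Madrid Padilla, Fan and Lin splits $n$ observations into $m$ subsets of size $l$ and takes a Wasserstein median of their variational posteriors. Its stated contraction rate is that of one subset. We show that, under the same assumptions, no aggregation rule can improve this rate. In a three-parameter Gaussian model without outliers, every function of the $m$ variational posteriors has worst-case error at least of order $\sqrt{\log n/l}$. The exact subset posteriors can be combined robustly at the rate $\sqrt{\log n/n}$. The lower bound covers the mean-field, Gaussian and Gaussian mixture families, with arbitrary and sequentially chosen priors and likelihood powers. For Gaussian mixtures we also find the sharp recovery threshold. The variational posteriors are reported with infinite precision, so communication lower bounds do not apply. We replace them by a transportation inequality for exact optimizers that is uniform over all penalties.

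## 1 Introduction

Variational Bayes (VB) and data splitting are two standard ways to reduce the cost of Bayesian inference. Minsker et al. (2017) showed that splitting also gives robustness when the subset posteriors are combined by a median. Madrid Padilla, Fan and Lin (2025), henceforth MFL, join these ideas. They raise each subset likelihood to the power $m$ and approximate the resulting posterior in a mean-field, Gaussian or Gaussian mixture family. A Wasserstein median of the approximations is their *VM-Posterior*. Under a prior condition and an entropy condition, they state that it contracts at the rate $\varepsilon_l$ of a sample of size $l=n/m$.

In parametric problems $\varepsilon_l$ is about $\sqrt m$ times the full-sample rate, and one might expect this factor to be removable. Medians of asymptotically normal subset estimators can attain the full-sample rate (Minsker, 2019). Yan et al. (2025) obtain a near-optimal rate for $m=O(\sqrt n)$ by a min-max median method that works with the powered local posteriors. We ask whether the factor can always be removed once each subset has been replaced by its variational approximation.

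Existing negative results do not answer this question. Some concern particular procedures. Zhang and Gao (2020) give a model in which the mean-field posterior has a trivial rate, and Szabó and van Zanten (2019) show that several distributed Bayesian methods are suboptimal. Campbell and How (2014) observe that variational posteriors lose modes that matter when they are merged. None of this rules out a better way of reading the approximations.

The closest results for arbitrary rules are communication lower bounds, especially the hide-and-seek bound of Shamir (2014) and the bounds of Braverman et al. (2016). We borrow their device of hiding a signal in one of many orthogonal directions. Their arguments, however, need messages with finite information content. A variational posterior has exact real parameters, which can depend on the whole sufficient statistic. A mean-field posterior even consists of entire functions.

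Our contributions are as follows.

- **A lower bound for all aggregation rules.** In a frequency estimation model that satisfies the assumptions of MFL, $\varepsilon_l$ is the minimax rate over all priors, powers and rules, for each of their three families. The VM-Posterior attains it. Exact subset posteriors give a rate smaller by $\sqrt m$, even with $\sqrt m$ outliers.

- **A sharp threshold.** For Gaussian mixtures with any fixed number of components, we find the signal strength at which recovery becomes possible, including its constant.

- **A transportation inequality for exact optimizers.** Under a geometric condition on the feasible set, conditioning a Gaussian vector on a penalized optimizer moves it little in Wasserstein distance, whatever the penalty. We verify the condition for mixtures with no separation between components and no lower bound on weights.

### 1.1 Outline

Section 2 introduces the model and the procedures. Section 3 states the statistical results, and Section 4 the inequality behind them. Section 5 concludes. All proofs are in the appendices.

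### 1.2 Notation

We regard $\mathbb C^{B\times B}$ as a real Euclidean space with inner product $\langle A,A'\rangle=\operatorname{Re}\operatorname{tr}(A^*A')$ and norm $|\cdot|$. The standard Gaussian measure is $\gamma$, with density $\varphi$. We write $Q[f]=\int f\,dQ$ and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

## 2 Aggregation of Variational Posteriors

### 2.1 Model Setup and Data Partitioning

Fix an integer $B\ge2$ and put $D=B^2$. For $\theta=(\omega,\omega_3)\in\mathbb R^2\times\mathbb R$, define $\mu_\theta\in\mathbb C^{B\times B}$ by
$$
\mu_\theta(t)=B^{-1}e^{-|\theta|^2/2}e^{i\,t\cdot\omega},\qquad t\in\{0,\dots,B-1\}^2,
$$
and let $P_\theta=N(\mu_\theta,I_{2D})$. An observation is thus a noisy planar wave of unknown frequency and amplitude. Since $|\mu_\theta|\le1$, the Hellinger distance $\rho(\theta,\theta')=H(P_\theta,P_{\theta'})$ satisfies
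$$
\tfrac13|\mu_\theta-\mu_{\theta'}|\le\rho(\theta,\theta')\le\tfrac12|\mu_\theta-\mu_{\theta'}|. \tag{1}
$$
As in MFL, the loss of a measure $Q$ is its Wasserstein distance from the truth:
$$
d(Q,\theta_0)=d_{W_{1,\rho}}(Q,\delta_{\theta_0})=Q[\rho(\cdot,\theta_0)].
$$
The parametrization is not injective, but the loss does not distinguish parameters with the same law.

We split $n=ml$ independent observations from $P_{\theta_0}$ into groups $G_1,\dots,G_m$ of size $l$. The sum of the observations in $G_j$, divided by $\sqrt l$, is a sufficient statistic $Y_j\sim N(\sqrt l\mu_{\theta_0},I)$. Up to a constant, the log-likelihood at $Y_j=y$ is
$$
\ell_y(\theta)=\sqrt l\,\langle y,\mu_\theta\rangle-l|\mu_\theta|^2/2 .
$$

### 2.2 Subset-Based Variational Posteriors

The family $\mathcal Q_{\rm MF}$ consists of all product probability measures on $\mathbb R^3$. The family $\mathcal Q_s$ consists of all mixtures of at most $s$ Gaussians, with arbitrary weights, means and positive definite covariances. In particular, $\mathcal Q_1$ is the Gaussian family with general covariance.

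Given a prior $\Pi$ and a power $\beta>0$, the variational posterior $\widehat Q_j$ minimizes over $Q\in\mathcal Q$ the divergence $\mathrm{KL}(Q,\Pi_j')$, where $d\Pi_j'\propto e^{\beta\ell_{Y_j}}d\Pi$. MFL take $\beta=m$. Equivalently, $\widehat Q_j$ attains at $y=Y_j$ the supremum
$$
F(y)=\sup_{Q\in\mathcal Q}\{\langle y,v(Q)\rangle-\operatorname{pen}(Q)\}, \tag{2}
$$
where
$$
v(Q)=Q[\mu_\theta],\qquad \operatorname{pen}(Q)=\frac{\sqrt l}{2}Q[|\mu_\theta|^2]+\frac{\mathrm{KL}(Q,\Pi)}{\beta\sqrt l}.
$$

We allow any prior for which the minimum is finite and attained. For a prior with a Lebesgue density, a finite infimum is always attained. Indeed, sublevel sets of KL are weakly compact, and each family contains its absolutely continuous weak limits.

The function $F$ is convex and Lipschitz. Wherever it is differentiable, the maximizers in (2) are the measures of least penalty among those with $v(Q)=\nabla F(y)$. We break ties by a measurable rule that sees only this set, so that $\widehat Q_j$ is almost surely a function of $\nabla F(Y_j)$. This convention prevents data from being encoded in the choice between equally good solutions.

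### 2.3 Aggregation Step

**Definition 1.** A *variational scheme* over $\mathcal Q$ computes $\widehat Q_1,\dots,\widehat Q_m$ and returns a probability measure $Q^*$ that is an arbitrary measurable function of them. The prior and power used on $G_j$ may depend measurably on $\widehat Q_1,\dots,\widehat Q_{j-1}$. The scheme knows the model and may use independent randomness.

Examples include both medians of MFL, barycenters, products and debiased versions of these. Streaming VB (Broderick et al., 2013) is also included when each update is solved exactly.

## 3 Optimality of the Subset Rate

Let $\omega^{(1)},\dots,\omega^{(D)}$ be the points of $(2\pi/B)\mathbb Z^2\cap[-\pi,\pi)^2$. The vectors $e_k=B^{-1}(e^{it\cdot\omega^{(k)}})_t$ are orthonormal. For $0<\lambda\le e^{-\pi^2}\sqrt l$, a suitable choice of third coordinates gives parameters $\theta^{(k)}$ with
$$
\sqrt l\,\mu_{\theta^{(k)}}=\lambda e_k,\qquad k=1,\dots,D.
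$$
Set
$$
b=CB\quad\text{for }\mathcal Q_{\rm MF},\qquad b=C_s\log B\quad\text{for }\mathcal Q_s, \tag{3}
$$
where the constants are those of Theorem 7 and $C_s$ depends only on $s$.

**Theorem 2.** *Suppose $b<D$. Put $\tau=\sqrt{2\log(D/b)}$ and let $0<\lambda\le\min\{\tau,e^{-\pi^2}\sqrt l\}$. Every variational scheme satisfies*
$$
\frac1D\sum_{k=1}^D\Pr\nolimits_{\theta^{(k)}}\Big(d(Q^*,\theta^{(k)})\le\frac{\lambda}{5\sqrt l}\Big)\le\frac1D+5\sqrt{m(6+\lambda^2)}\;e^{-(\tau-\lambda)^2/4}.
$$
*The same bound holds for the average probability that a function of $\widehat Q_1,\dots,\widehat Q_m$ identifies $k$.*

**Corollary 3.** *Fix $\eta\in(0,1)$ and $s$. Let $n\to\infty$ with $n^\eta\le B\le n^{1/\eta}$ and $l/\log n\to\infty$. Assume $m\le B^{1-\eta}$ for $\mathcal Q_{\rm MF}$, or $m\le B^{2-\eta}$ for $\mathcal Q_s$. Then, for some $c_\eta>0$,*
$$
\inf_{\text{schemes}}\ \sup_{\theta_0}\ \Pr\nolimits_{\theta_0}\Big(d(Q^*,\theta_0)\ge c_\eta\sqrt{\log n/l}\Big)\longrightarrow1.
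$$

The next result shows that this is the rate of MFL, and that the loss is caused by the variational step.

**Proposition 4.** *Take $\Pi=N(0,I_3)$, $\beta=m$ and $\varepsilon_l=C\sqrt{\log(nB)/l}$. The following hold for every $\theta_0$ and each of the families above.*

*(a) Assumptions 1 and 2 of MFL hold with oracle rate $\varepsilon_l$ and absolute constants.*

*(b) With probability at least $1-3/n$, every $\widehat Q_j$, their metric median and any geometric median have loss at most $C\varepsilon_l$.*

*(c) Suppose $m\ge C\log(nB)$ and at most $\kappa m$ observations are replaced arbitrarily, where $\kappa\le1/3$. There is a function of the exact subset posteriors whose loss is, with probability at least $1-1/n$, at most*
$$
C\Big(\sqrt{\log(nB)/n}+\kappa/\sqrt l\Big).
$$

For example, take $B=n$ and $m=\sqrt n$. Up to logarithms, the best variational scheme has error $n^{-1/4}$ on clean data, while exact subset posteriors give $n^{-1/2}$ with $n^{1/4}$ outliers. A polynomial gap remains when $B$ is an arbitrarily small power of $n$.

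We prove (b) directly. The proof of the variational gap bound in MFL bounds the expected $m$-th power of a likelihood ratio by one, which fails for $m>1$, so we do not use that bound.

For Gaussian mixtures, Theorem 2 has the right constant.

**Theorem 5.** *Fix $s\ge1$ and $r,a\in(0,1)$. Let $D\to\infty$ with $m=D^{a+o(1)}$, $l/\log D\to\infty$ and $\lambda=\sqrt{2r\log D}$.*

*(a) If $\sqrt r+\sqrt a<1$, every scheme over $\mathcal Q_s$ identifies a uniformly chosen $k$ with probability tending to zero.*

*(b) If $\sqrt r+\sqrt a>1$, a scheme over $\mathcal Q_s$ with a common prior and power $m$ identifies $k$ with probability tending to one.*

The threshold is therefore $\lambda\sim\sqrt{2\log D}-\sqrt{2\log m}$, whatever the fixed number of components. With the full sample, the usual threshold for a maximum of Gaussians is $\sqrt{2\log D/m}$. The voting argument in (b) and its exponent are due to Amiraz, Krauthgamer and Nadler (2022), in the setting of sparse normal means. We only check that variational posteriors can cast the votes. The new part is (a).

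## 4 Information Content of a Variational Posterior

The mutual information between $Y_j$ and $\widehat Q_j$ is typically infinite. We ask instead how far a Gaussian input must be moved to become independent of the output.

**Theorem 6.** *Let $\mathcal Q$ be any set, let $v:\mathcal Q\to\mathbb R^p$ be bounded, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. Suppose there are orthogonal projections $P_Q$ and vectors $\xi_Q$ such that*
$$
\|(I-P_Q)v(Q')\|_*\le\langle\xi_{Q'}-\xi_Q,\,v(Q')\rangle\qquad\text{for all }Q,Q'\in\mathcal Q. \tag{4}
$$
*Define $F$ by (2), with any $\operatorname{pen}:\mathcal Q\to[0,\infty]$ that is not identically infinite. For every $R>0$ there are standard Gaussian vectors $X,X'$ such that $X'$ is independent of $\nabla F(X)$ and*
$$
\mathbb E|X-X'|^2\le4\log(1+W)+4\,\mathbb E\sup_Q|P_QX|^2+10p\sqrt{\Pr(\|X\|>R)},
$$
*where $W=\int\sup_Q\varphi(y-2R\xi_Q)\,dy$.*

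The bound does not involve the penalty, and hence involves neither the prior nor the power. Some geometric hypothesis is necessary. One real parameter can index all of $\{-1,1\}^p$, and with zero penalty $\nabla F$ then reveals every sign of $X$. This forces $\mathbb E|X-X'|^2\ge2p/\pi$.

Condition (4) is modeled on the subgradient inequality for decomposable norms (Negahban et al., 2012). The quantity $W$ is a Gaussian form of the Wills functional (Vitale, 1996). Studying an optimizer through the set of noise vectors that produce it is familiar from objective perturbation in differential privacy (Chaudhuri et al., 2011), where the penalty is strongly convex.

**Theorem 7.** *In the model of Section 2, for every prior and power, there are standard Gaussian vectors $X,X'$ such that $X'$ is independent of $\nabla F(X)$ and $\mathbb E|X-X'|^2\le b$, with $b$ as in (3).*

A message of $O(b)$ bits has the same property, by Talagrand's inequality. In this sense an exact Gaussian mixture posterior behaves like a message of $O_s(\log B)$ bits.

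The mean-field case follows from a rank-one structure. Mixtures are harder, because the range of $v$ is singular where components collide or weights vanish. We construct the vectors $\xi_Q$ by adding one component at a time (Lemma 9).

## 5 Conclusion and Future Direction

Under the assumptions of MFL, the rate $\varepsilon_l$ cannot be improved by changing the aggregation rule, the prior or the power. A faster guarantee needs stronger assumptions, a richer family or further access to the subsets.

The example is non-asymptotic: $B$ grows with $n$, and the hard parameters are those whose frequency one subset cannot locate. It does not contradict faster rates in a fixed regular model. Our results concern global minimizers, and Proposition 4(c) uses exact densities rather than Monte Carlo draws.

We have not determined the sharp threshold for the mean-field family. Our proof also gives no explicit bound on $C_s$, so the number of components needed to recover the full-sample rate remains open.

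## Appendix A. Proof of Theorem 6

We use the inequality of Talagrand (1996): $W_2^2(P,\gamma)\le2\,\mathrm{KL}(P,\gamma)$ for every probability measure $P$ on $\mathbb R^p$.

**Step 1: enlarged cells can be translated apart.** Suppose first that $\mathcal Q$ is finite, with distinct vectors $v_i$ and finite penalties. Let $C_i$ be the open set on which $i$ is the unique maximizer in (2). These sets partition $\mathbb R^p$ up to a null set. Put $G=\{x:\|x\|\le R\}$ and
$$
A_i=\{P_ix+(I-P_i)z:\ x\in C_i\cap G,\ z\in G\}.
$$
We claim that the sets $A_i+2R\xi_i$ are disjoint. Let $y=x+(I-P_i)(z-x)+2R\xi_i$, with $x,z$ as above. For every $i'$, condition (4) gives
$$
\langle y-2R\xi_{i'},v_{i'}\rangle=\langle x,v_{i'}\rangle+\langle z-x,(I-P_i)v_{i'}\rangle-2R\langle\xi_{i'}-\xi_i,v_{i'}\rangle\le\langle x,v_{i'}\rangle .
$$
Equality holds for $i'=i$, because (4) implies $(I-P_i)v_i=0$. Hence $i$ is the unique maximizer of $i'\mapsto\langle y-2R\xi_{i'},v_{i'}\rangle-\operatorname{pen}(i')$. Thus $y$ determines $i$, which proves the claim. It follows that
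$$
\sum_i\gamma(A_i)=\sum_i\int_{A_i+2R\xi_i}\varphi(y-2R\xi_i)\,dy\le W. \tag{5}
$$

**Step 2: the coupling.** Let $X,Z,Z'$ be independent standard Gaussians. Let $\iota$ be the index of the cell containing $X$, and let $\mathcal E=\{X\in G,\ Z\in G\}$. Define
$$
U=P_\iota Z+(I-P_\iota)X\ \text{ on }\mathcal E,\qquad U=Z'\ \text{ on }\mathcal E^c.
$$
For fixed $i$, the vectors $P_iX+(I-P_i)Z$ and $P_iZ+(I-P_i)X$ are independent standard Gaussians. On $\mathcal E\cap\{\iota=i\}$, the first lies in $A_i$ and the second equals $U$. So for every Borel set $A$,
$$
\Pr(\iota=i,\ U\in A)\le k_i\gamma(A),\qquad k_i=\gamma(A_i)+\Pr(\iota=i,\ \mathcal E^c).
$$
Write $p_i=\Pr(\iota=i)$. By Jensen's inequality and (5),
$$
\sum_ip_i\,\mathrm{KL}\big(\operatorname{Law}(U\mid\iota=i),\gamma\big)\le\sum_ip_i\log\frac{k_i}{p_i}\le\log(1+W).
$$
Applying Talagrand's inequality conditionally on $\iota$ gives a standard Gaussian $X'$, independent of $\iota$, with $\mathbb E|U-X'|^2\le2\log(1+W)$.

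On $\mathcal E$ we have $U-X=P_\iota(Z-X)$. Also $\mathbb E|X-Z'|^4\le12p^2$ and $\Pr(\mathcal E^c)\le2\gamma(G^c)$. By Cauchy–Schwarz,
$$
\mathbb E|X-U|^2\le2\,\mathbb E\sup_i|P_iX|^2+5p\sqrt{\gamma(G^c)}.
$$
The finite case follows from $|X-X'|^2\le2|X-U|^2+2|U-X'|^2$.

**Step 3: general families.** Choose a sequence in $\mathcal Q$ whose pairs $(v(Q),\operatorname{pen}(Q))$ are dense among all such pairs with finite penalty. Let $F_J$ be the maximum in (2) over the first $J$ terms. Among terms with the same $v$, keep one of least penalty.

Then $F_J\to F$ pointwise. By convexity, $\nabla F_J\to\nabla F$ almost everywhere (Rockafellar, 1970, Theorem 24.5). The triples $(X,X'_J,\nabla F_J(X))$ from Step 2 are tight, and any weak limit has the form $(X,X',\nabla F(X))$. Independence of the last two entries passes to the limit. So does the bound on the cost, by lower semicontinuity. ∎

## Appendix B. Proof of Theorem 7

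**Mean-field family.** For a product measure $Q$, the entry $v(Q)(t)$ is a function of $t_1$ times a function of $t_2$. Hence $v(Q)=w\,a_1a_2^*$, with $w\ge0$ and unit vectors $a_1,a_2\in\mathbb C^B$. Take $\|\cdot\|$ to be the operator norm, whose dual is the nuclear norm, and set
$$
\xi_Q=a_1a_2^*,\qquad(I-P_Q)M=(I-a_1a_1^*)M(I-a_2a_2^*).
$$
If $v(Q')=w'a_1'a_2'^*$ and $x_i=|a_i^*a_i'|$, then
$$
\|(I-P_Q)v(Q')\|_*=w'\sqrt{(1-x_1^2)(1-x_2^2)}\le w'(1-x_1x_2)\le\langle\xi_{Q'}-\xi_Q,v(Q')\rangle .
$$
This is (4).

We have $\mathbb E\|X\|\le4\sqrt B$ and $|P_QX|^2\le2\|X\|^2$. With $R=5\sqrt B$, Gaussian concentration gives $\mathbb E\|X\|^2\le16B+1$, $\Pr(\|X\|>R)\le e^{-B/2}$ and
$$
W\le\mathbb Ee^{2R\|X\|-2R^2}\le e^{40B}.
$$
Theorem 6 yields $b=CB$.

**Gaussian mixtures.** Constants may now depend on $s$. Define the compact semialgebraic set
$$
K=\{\zeta=(z_1,z_2,x_1,x_2,x_3)\in\mathbb C^2\times[1/e,e]^3:\ |z_1|=|z_2|=1\}\subset\mathbb R^7
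$$
and the polynomials
$$
g_t(\zeta)=z_1^{t_1}z_2^{t_2}x_1^{t_1^2}x_2^{t_2^2}x_3^{t_1t_2},\qquad t\in\mathbb N_0^2.
$$
Write $h_q=(g_t)_{t\in\{0,\dots,q-1\}^2}$ and $h_q(\nu)=\int h_q\,d\nu$. For finite $Z\subset K$, let $J_{q,r}(Z)$ be the real span of the partial derivatives $\partial^\alpha h_q(z)$ with $z\in Z$ and $|\alpha|<r$.

For $u\in\mathbb R^2$ and a $2\times2$ matrix $0\preceq S\preceq I$, put
$$
\zeta(u,S)=(e^{iu_1},e^{iu_2},e^{-S_{11}/2},e^{-S_{22}/2},e^{-S_{12}}).
$$
Then $g_t(\zeta(u,S))=e^{it\cdot u-t^\top St/2}$. These points form a compact set $K_0\subset K$. Let $\mathcal M_j$ be the set of finite nonnegative measures supported on at most $j$ points of $K_0$.

Multiplying a Gaussian density of covariance $\Sigma$ by $e^{-|\theta|^2/2}$ gives a positive multiple of a Gaussian density of covariance $(\Sigma^{-1}+I)^{-1}\preceq I$. Hence each $Q\in\mathcal Q_s$ satisfies
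$$
v(Q)=B^{-1}h_B(\nu_Q)\quad\text{for some }\nu_Q\in\mathcal M_s.
$$

Apply Lemma 9 with $j=s$ to obtain $q,k,r$, vectors $\xi_\nu$ and tuples $Z_\nu$. We may assume $B\ge q$, since otherwise an independent $X'$ suffices. Let $P_Q$ project onto $J_{B,r}(Z_{\nu_Q})$.

The derivatives of order $r$ of $(u,S)\mapsto h_B(\zeta(u,S))$ have norm at most $CB^{2r+1}$ on the convex domain of this map. Any $\zeta,z\in K_0$ have preimages at distance at most $C|\zeta-z|$. Taylor's theorem therefore gives
$$
|(I-P_Q)h_B(\zeta)|\le C_0B^{2r+1}\operatorname{dist}(\zeta,Z_{\nu_Q})^r,\qquad\zeta\in K_0.
$$
Integrate against $\nu_{Q'}$ and use (7). This proves (4) for the Euclidean norm, with $\xi_Q=C_0B^{2r+1}\xi_{\nu_Q}$ padded by zeros.

Take $R=3B$, so that $\Pr(|X|>R)\le e^{-B^2}$. The vectors $2R\xi_Q$ lie in a cube of side $B^C$ within a fixed coordinate subspace of dimension $2q^2$. Integrating coordinatewise gives $W\le(1+B^C)^{2q^2}$.

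It remains to show that $\mathbb E\sup_Q|P_QX|^2\le C\log B$. Let $\mathcal U$ be the set of unit vectors in the ranges of the $P_Q$. We use two standard facts.

- A class of sets $\{x:f(x,a)>0\}$, indexed by $a\in\mathbb R^N$, where $f$ is a polynomial of degree at most $\Delta$, has VC dimension at most $CN\log(2\Delta)$ (Goldberg and Jerrum, 1995).
- A class of VC dimension $V\ge1$ has $L_1$ covering numbers at most $(C/\epsilon)^{CV}$, for $0<\epsilon<1$, under any probability measure (Haussler, 1995).

Each $u\in\mathcal U$ has the form $\sum_{z,\alpha}c_{z,\alpha}\partial^\alpha h_B(z)$. This is a polynomial of degree at most $3B^2+1$ in a bounded number of real variables $(z,c)$. So the halfspaces $\{x:\langle x,u\rangle>0\}$ have VC dimension at most $V=C\log B$. The $L_1(\gamma)$ distance between two of them is the angle between their normals divided by $\pi$, which is at least $|u-u'|/\pi$.

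Thus $\mathcal U$ has Euclidean covering numbers at most $(C/\epsilon)^{CV}$. Dudley's entropy integral gives $\mathbb E\sup_{u\in\mathcal U}\langle X,u\rangle\le C\sqrt V$. This supremum equals $\sup_Q|P_QX|$ and has variance at most one. Theorem 6 now gives $b=C_s\log B$. ∎

## Appendix C. Proof of Theorem 2 and Corollary 3

**Step 1: one subset.** Fix a prior and a power. Take $X,X'$ from Theorem 7 and put $T=\nabla F(X)$. Write $X_k=\langle X,e_k\rangle$, $X_k'=\langle X',e_k\rangle$ and $\delta=e^{-(\tau-\lambda)^2/2}$. Define
$$
L(x)=e^{\lambda x-\lambda^2/2},\qquad f(x)=\sqrt{L(\min\{x,\tau\})}.
$$
The law of $\nabla F(X+\lambda e_k)$ has density $\mathbb E[L(X_k)\mid T]$ with respect to the law of $T$. Let $H_k$ be the Hellinger distance between these two laws.

We have $L\ge f^2$ and $\mathbb E(L-f^2)(X_k)\le\Pr(X_k>\tau-\lambda)\le\delta$. Since $(\sqrt x-\sqrt y)^2\le|x-y|$,
$$
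\mathbb E\Big(\sqrt{\mathbb E[L(X_k)\mid T]}-\sqrt{\mathbb E[f^2(X_k)\mid T]}\Big)^2\le\delta,\qquad\Big(1-\sqrt{\mathbb Ef^2(X'_k)}\Big)^2\le\delta .
$$
By independence, $\mathbb Ef^2(X_k')=\mathbb E[f^2(X_k')\mid T]$. The triangle inequality in conditional $L_2$ then gives
$$
\mathbb E\Big(\sqrt{\mathbb E[f^2(X_k)\mid T]}-\sqrt{\mathbb Ef^2(X'_k)}\Big)^2\le\operatorname{Lip}(f)^2\,\mathbb E(X_k-X_k')^2 .
$$
Here $\operatorname{Lip}(f)^2=\frac{\lambda^2}4e^{\lambda\tau-\lambda^2/2}=\frac{\lambda^2D\delta}{4b}$, while $\sum_k\mathbb E(X_k-X_k')^2\le b$. Combining the three estimates,
$$
\frac1D\sum_kH_k^2\le3\Big(2\delta+\frac{\lambda^2\delta}4\Big)\le(6+\lambda^2)\delta. \tag{6}
$$

**Step 2: all subsets.** Condition on the independent randomness of the scheme. Let $\mathbb P_k$ be the law of $(v(\widehat Q_j))_{j\le m}$ under $\theta^{(k)}$. This sequence determines all the $\widehat Q_j$. Let $\mathbb P_0$ be its law when all $Y_j$ are standard Gaussian.

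Fix $k$ and write $d\mathbb P_k/d\mathbb P_0=\prod_j(1+x_j)^2$, where $1+x_j$ is the square root of the conditional likelihood ratio at step $j$. If $H_{jk}$ denotes the conditional Hellinger distance, then
$$
\mathbb E_0[x_j^2\mid\text{past}]=H_{jk}^2,\qquad\mathbb E_0[x_j\mid\text{past}]=-H_{jk}^2/2.
$$
Put $S_k=\sum_j\mathbb E_0H_{jk}^2$. Orthogonality of martingale differences gives $\mathbb E_0|\sum_jx_j|\le\sqrt{S_k}+S_k/2$. Moreover,
$$
\Big(1-\prod_j(1+x_j)\Big)_+\le\Big|\sum_jx_j\Big|+4\sum_jx_j^2 .
$$
This is immediate if some $x_j<-1/2$, and otherwise follows from $\log(1+x)\ge x-x^2$. Since $(1-x^2)_+\le2(1-x)_+$ for $x\ge0$, we obtain
$$
\mathrm{TV}(\mathbb P_k,\mathbb P_0)\le\min\{1,\ 2\sqrt{S_k}+9S_k\}\le5\sqrt{S_k}.
$$

Inequality (6) holds for every past, and $\mathbb P_0$ does not depend on $k$. Hence $D^{-1}\sum_kS_k\le m(6+\lambda^2)\delta$. For any disjoint events $E_1,\dots,E_D$, it follows that
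$$
\frac1D\sum_k\mathbb P_k(E_k)\le\frac1D+5\sqrt{m(6+\lambda^2)\delta}.
$$
This proves the identification bound. By (1), distinct test parameters are at $\rho$-distance at least $\sqrt2\lambda/(3\sqrt l)>2\lambda/(5\sqrt l)$. So the events in Theorem 2 are also disjoint, and the theorem follows.

**Step 3: the corollary.** Take $\lambda=(\eta/4)\sqrt{2\log B}$, which is admissible for large $n$. For $\mathcal Q_{\rm MF}$,
$$
(\tau-\lambda)^2/2=\{(1-\eta/4)^2-o(1)\}\log B,
$$
and for $\mathcal Q_s$,
$$
(\tau-\lambda)^2/2=\{(\sqrt2-\eta/4)^2-o(1)\}\log B.
$$
The leading coefficients exceed $1-\eta$ and $2-\eta$, respectively. The bound in Theorem 2 therefore tends to zero. ∎

## Appendix D. Proof of Theorem 5

For (a), we have $\tau=(1-o(1))\sqrt{2\log D}$. Hence
$$
m(6+\lambda^2)e^{-(\tau-\lambda)^2/2}=D^{a-(1-\sqrt r)^2+o(1)}\to0,
$$
and Theorem 2 applies.

For (b), use the prior $\Pi_\sigma=D^{-1}\sum_kQ_k$, where $Q_k=N(\theta^{(k)},\sigma^2I)$. Fix the sample sizes and the statistic $y$ of one subset. Since $\mathrm{KL}(Q_k,\Pi_\sigma)\le\log D$, optimality gives
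$$
m\widehat Q[\ell_y]-\mathrm{KL}(\widehat Q,\Pi_\sigma)\ge m\max_kQ_k[\ell_y]-\log D.
$$
The function $\ell_y$ is bounded and continuous, so $\mathrm{KL}(\widehat Q,\Pi_\sigma)$ stays bounded as $\sigma\to0$. The inequality $Q(A)\log(1/\Pi(A))\le\mathrm{KL}(Q,\Pi)+\log2$ shows that the mass of $\widehat Q$ outside any neighborhood of the test parameters tends to zero.

Let $\pi_k$ be the $\widehat Q$-mass of the Euclidean Voronoi cell of $\theta^{(k)}$. Write $y_k=\langle y,e_k\rangle$ and $y_{\max}=\max_ky_k$. Since $\ell_y(\theta^{(k)})=\lambda y_k-\lambda^2/2$, for large $D$ we have
$$
\limsup_{\sigma\to0}\sum_k\pi_k(y_{\max}-y_k)\le\frac{\log D}{m\lambda}<\frac14.
$$
By dominated convergence, we can choose $\sigma>0$ so that, under every test parameter, this sum is below $1/2$ in all subsets with probability at least $1-1/D$.

Let a subset vote for $k$ if $\pi_k>1/2$, and return an index with the most votes. On the event above, a subset votes for $k$ whenever $y_k$ exceeds all other coordinates by at least $1$. It votes for $k$ only if $y_k>y_{\max}-1$.

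With probability $D^{-(1-\sqrt r)^2+o(1)}$, the true coordinate exceeds $\sqrt{2\log D}+1$ and all others are below $\sqrt{2\log D}$. The number of correct votes therefore tends to infinity in probability.

For a false index $k$, we have $\Pr(y_k>y_{\max}-1)\le D^{-1+o(1)}$. Indeed, for fixed $\epsilon\in(0,1)$, the maximum is below $\sqrt{2(1-\epsilon)\log D}$ with probability at most $\exp(-D^{\epsilon-o(1)})$, and otherwise a Gaussian tail bound applies. Fix an integer $M>1/(1-a)$. The probability that some false index receives at least $M$ votes is at most $D^{-1}+D(mD^{-1+o(1)})^M\to0$. ∎

## Appendix E. Auxiliary Lemmas

We keep the notation of Appendix B and use three facts from real algebraic geometry (Bochnak, Coste and Roy, 1998). Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on $(0,1)$ has, near zero, a convergent expansion in powers of some root of its argument, with finitely many negative powers.

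**Lemma 8.** *For all integers $s,k,r\ge1$ there are integers $q,N\ge1$ and $c>0$ with the following property. If $Z\subset K$ has between $1$ and $k$ points, and $\nu=\sum_{i\le s}w_i\delta_{\zeta_i}$ with $w_i\ge0$ and $\zeta_i\in K$, then*
$$
\operatorname{dist}\big(h_q(\nu),J_{q,r}(Z)\big)\ge c\,w_i\operatorname{dist}(\zeta_i,Z)^N\qquad\text{for every }i.
$$
*The conclusion persists when $q$ is increased.*

*Proof.* **Step 1: independence.** For finitely many distinct $z\in K$, let $\Lambda_z$ be a finite linear combination of derivative evaluations at $z$, including order zero. We claim that if $\sum_z\Lambda_zg_t=0$ for all $t$, then $\Lambda_z1=0$ for each $z$.

Write $g_t(z)=\chi_z(t)e^{S_z(t)}$, where $\chi_z$ is a character of modulus one and $S_z$ is a real quadratic form. The pair $(\chi_z,S_z)$ determines $z$. Differentiating the monomial $g_t$ shows that $\Lambda_zg_t=p_z(t)g_t(z)$ for a polynomial $p_z$ with $p_z(0)=\Lambda_z1$.

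Discard the points with $p_z\equiv0$ and suppose that some remain. Choose $t'\in\mathbb N_0^2$ at which the distinct remaining forms take distinct values, and let $S$ be the form with the largest value. For fixed $t$, evaluate the identity at $t+jt'$ and divide by $e^{S(t+jt')}$. This gives
$$
\sum_{z:\,S_z=S}p_z(t+jt')\chi_z(t+jt')\to0\qquad(j\to\infty).
$$
An exponential polynomial in $j$ with bases of modulus one tends to zero only if it vanishes identically. Taking $j=0$ gives $\sum_{z:S_z=S}p_z(t)\chi_z(t)=0$ for every $t$. Distinct characters are linearly independent over polynomials, so this is a contradiction.

**Step 2: finitely many coordinates suffice.** For each $f\in\{\operatorname{Re}g_t,\operatorname{Im}g_t:t\in\mathbb N_0^2\}$, form the vector
$$
\big(\partial^\alpha f(\zeta_i)\big)_{i\le s+k,\ |\alpha|<r}
$$
of polynomials in $7(s+k)$ variables. By Hilbert's basis theorem, finitely many of these vectors generate the module generated by all of them. Choose $q$ so that the generators come from coordinates of $h_q$. Polynomial coefficients are bounded on $K^{s+k}$. Hence
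$$
|\Lambda g_t|\le C_t|\Lambda h_q|
$$
for every $t$ and every real linear combination $\Lambda$ of derivative evaluations of order less than $r$ at $s+k$ points of $K$.

**Step 3: a uniform bound.** Consider functionals
$$
\Lambda=\delta_{\zeta_1}+\sum_{i=2}^sw_i\delta_{\zeta_i}+\sum_{z\in Z,\,|\alpha|<r}c_{z,\alpha}\,\partial^\alpha|_z,
$$
where $w_i\ge0$, the $c_{z,\alpha}$ are real, all points lie in $K$, and $1\le|Z|\le k$. Let $\phi(\delta)$ be the minimum of $1$ and the infimum of $|\Lambda h_q|$ over those with $\operatorname{dist}(\zeta_1,Z)\ge\delta$. The function $\phi$ is semialgebraic and nondecreasing.

Suppose $\phi(\delta)=0$ for some $\delta>0$. Select semialgebraically such functionals $\Lambda_\epsilon$ with $|\Lambda_\epsilon h_q|<\epsilon$. By Step 2, $\Lambda_\epsilon g_t\to0$ for every $t$. All points involved converge as $\epsilon\to0$. Let $\Lambda_{\epsilon,z}$ be the part of $\Lambda_\epsilon$ carried by the points that converge to $z$.

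Expand the coefficients and points in fractional powers of $\epsilon$ and apply Taylor's formula. For every polynomial $f$ we get
$$
\Lambda_{\epsilon,z}f=\sum_a\epsilon^a\Lambda_z^{(a)}f.
$$
The exponents range over a discrete set bounded below. Each $\Lambda_z^{(a)}$ is a finite combination of derivative evaluations at $z$ and does not depend on $f$. For $a\le0$ we must have $\sum_z\Lambda_z^{(a)}g_t=0$ for all $t$. Step 1 then implies $\Lambda_{\epsilon,z}1\to0$ for every $z$.

However, no point of $Z$ converges to $z=\lim\zeta_1$, and the weights are nonnegative. For that $z$ we have $\Lambda_{\epsilon,z}1\ge1$, a contradiction.

Thus $\phi$ is positive. Its expansion at zero and its monotonicity give $\phi(\delta)\ge c\delta^N$ for $0<\delta\le\operatorname{diam}K$. Rescaling and relabeling the atoms proves the inequality. Adding coordinates cannot decrease its left side. ∎

The next lemma can be read as giving a bounded proper scoring rule that locates the atoms of a mixing measure.

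**Lemma 9.** *For every $j\ge0$ there are integers $q,k,r\ge1$, a bounded family of vectors $(\xi_\nu)_{\nu\in\mathcal M_j}$ and tuples $Z_\nu\in K_0^k$ such that*
$$
\langle\xi_{\nu'}-\xi_\nu,\,h_q(\nu')\rangle\ge\int\operatorname{dist}(\zeta,Z_\nu)^r\,d\nu'(\zeta)\qquad\text{for all }\nu,\nu'\in\mathcal M_j. \tag{7}
$$

*Proof.* The case $j=0$ is trivial. Assume (7) for $j$. Increase $q$, padding the vectors by zeros, so that Lemma 8 holds with parameters $(j+1,\,k+j+1,\,r)$. Write $h=h_q$ and $J(Z)=J_{q,r}(Z)$, and let $N_Z$ be the orthogonal projection onto $J(Z)^\perp$.

Let $\mathcal C$ be the closure of $\{(\xi_\nu,Z_\nu):\nu\in\mathcal M_j\}$, which is compact, and put
$$
\psi(\nu)=\max_{(\xi,Z)\in\mathcal C}\langle\xi,h(\nu)\rangle .
$$
Taylor's theorem gives $|N_Zh(\zeta)|\le C_1\operatorname{dist}(\zeta,Z)^r$. With (7) and continuity, this implies
$$
|N_Zh(\nu')|\le C_1\{\psi(\nu')-\langle\xi,h(\nu')\rangle\}\qquad\text{for }\nu'\in\mathcal M_j,\ (\xi,Z)\in\mathcal C.
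$$
Now let $\nu'=\sum_{i\le j+1}w_i\delta_{\zeta_i}\in\mathcal M_{j+1}$ and $w=\min_iw_i$. Deleting the lightest atom moves $h(\nu')$ by at most $Cw$, and both sides above are uniformly Lipschitz in $h(\nu')$. Hence
$$
2|N_Zh(\nu')|\le2C_1\{\psi(\nu')-\langle\xi,h(\nu')\rangle\}+C_2w. \tag{8}
$$

For $\nu\in\mathcal M_{j+1}$, define
$$
\psi^+(\nu)=\max\{\langle2C_1\xi+u,h(\nu)\rangle:\ (\xi,Z)\in\mathcal C,\ u\perp J(Z),\ |u|\le1\}.
$$
The constraint set is compact, and $\psi^+\ge2C_1\psi$. Choose a maximizer $(\xi,Z,u)$ with $u=N_Zh(\nu)/|N_Zh(\nu)|$, or $u=0$ if $N_Zh(\nu)=0$. Set
$$
\xi_\nu^+=2C_1\xi+u,\qquad Z_\nu^+=Z\cup\operatorname{supp}\nu,
$$
repeating points to obtain a tuple of length $k+j+1$. The vectors $\xi^+_\nu$ are bounded, and $J(Z)+\mathbb Ru\subset J(Z^+_\nu)$.

Fix $\nu$ with this maximizer, and let $\nu'$ be as above. Put $a=N_Zh(\nu')$ and
$$
\Delta=\langle\xi^+_{\nu'}-\xi^+_\nu,h(\nu')\rangle=\psi^+(\nu')-2C_1\langle\xi,h(\nu')\rangle-\langle u,a\rangle .
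$$
Since $\psi^+(\nu')\ge2C_1\langle\xi,h(\nu')\rangle+|a|$, we have $\Delta\ge|a|-\langle u,a\rangle\ge0$. Since $\psi^+\ge2C_1\psi$, inequality (8) gives $\Delta\ge|a|-C_2w$. Therefore
$$
\operatorname{dist}\big(h(\nu'),J(Z^+_\nu)\big)^2\le|a|^2-\langle u,a\rangle^2\le2|a|\big(|a|-\langle u,a\rangle\big)\le2(\Delta+C_2w)\Delta .
$$

Let $\delta_i=\operatorname{dist}(\zeta_i,Z^+_\nu)$. Lemma 8 and $w\le w_i$ give
$$
c^2w_i^2\delta_i^{2N}\le2(\Delta+C_2w_i)\Delta.
$$
If $\Delta\le w_i$, this yields $\Delta\ge c'w_i\delta_i^{2N}$. If $\Delta>w_i$, the same holds because $\delta_i\le\operatorname{diam}K$. Summing over $i$ and multiplying all the $\xi^+_\nu$ by $(j+1)/c'$ proves (7) for $j+1$, with exponent $2N$. ∎

## Appendix F. Proof of Proposition 4

Put $L=\log(nB)$ and $\mu_0=\mu_{\theta_0}$. The map $\theta\mapsto\mu_\theta$ is $2B$-Lipschitz, and $|\mu_\theta|\le\epsilon$ when $|\theta|^2\ge2\log(1/\epsilon)$. Its range therefore has $\epsilon$-nets of log-cardinality at most $C\log(B/\epsilon)$, for $\epsilon\le1/2$.

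**(a)** Assumption 1 of MFL asks for $Q^\circ\in\mathcal Q$ with
$$
\mathrm{KL}(Q^\circ,\Pi)+m\,Q^\circ[\mathrm{KL}(P_{\theta_0}^{\otimes l},P_\theta^{\otimes l})]\le Cl\varepsilon_l^2.
$$
Let $\theta^\circ$ be the projection of $\theta_0$ onto $\{|\theta|^2\le2\log n\}$, so that $|\mu_{\theta^\circ}-\mu_0|\le2/n$. The measure $Q^\circ=N(\theta^\circ,(nB)^{-2}I)$ lies in every family and satisfies
$$
\mathrm{KL}(Q^\circ,\Pi)\le4L,\qquad n\,Q^\circ[|\mu_\theta-\mu_0|^2]\le32. \tag{9}
$$
This verifies the assumption.

Assumption 2 asks that $\int_{\zeta^2/2^8}^{\sqrt2\zeta}H_{[\,]}^{1/2}(u/c_3)\,du\le c_4\sqrt l\zeta^2$, where $H_{[\,]}$ is the local Hellinger bracketing entropy and $c_3,c_4$ are absolute constants. If $|\mu'-\mu|\le\epsilon\le1/B$, then $\varphi(x-\mu')$ lies between the functions $\varphi(x-\mu)e^{\pm(\epsilon|x-\mu|+\epsilon^2)}$. This bracket has Hellinger size at most $CB\epsilon$. Hence even the global bracketing entropy is at most $C\log(B/u)$ for $u\le1/2$. The condition holds with $\zeta=C\sqrt{L/l}$.

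**(b)** Fix $j$. Put $Z=Y_j-\sqrt l\mu_0$ and $u_\theta=\sqrt l(\mu_\theta-\mu_0)$, so that
$$
\ell_{Y_j}(\theta)-\ell_{Y_j}(\theta_0)=\langle Z,u_\theta\rangle-|u_\theta|^2/2.
$$
For fixed $u$ we have $\Pr(|\langle Z,u\rangle|>|u|^2/4+x)\le2e^{-x/2}$. Also $\Pr(|Z|>nB)\le2/n^2$. A union bound over a $1/(nB)$-net of $\{u_\theta\}$ shows that, with probability at least $1-3/n^2$,
$$
|\langle Z,u_\theta\rangle|\le|u_\theta|^2/4+CL\qquad\text{for all }\theta.
$$
Comparing $\widehat Q_j$ with $Q^\circ$ and using (9) gives
$$
\tfrac14\widehat Q_j[|u_\theta|^2]\le\tfrac34Q^\circ[|u_\theta|^2]+\mathrm{KL}(Q^\circ,\Pi)/m+CL\le C'L.
$$
By (1) and a union bound, $\max_jd(\widehat Q_j,\theta_0)\le C\varepsilon_l$ with probability at least $1-3/n$.

The metric median is one of the $\widehat Q_j$. A geometric median has no larger average distance to them than $\widehat Q_1$ has. By the triangle inequality, its loss is at most $3\max_jd(\widehat Q_j,\theta_0)$.

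**(c)** The exact posterior has continuous log-density $m\ell_{Y_j}+\text{const}$ relative to $\Pi$, and $\ell_{Y_j}$ vanishes at infinity. It therefore determines $\langle Y_j,\mu_\theta\rangle$ for every $\theta$. We apply the standard directional median-of-means construction (Lugosi and Mendelson, 2019).

Let $\mathcal N$ be a $1/n$-net in $\{\mu_\theta\}$ with $\log|\mathcal N|\le CL$, and let $\mathcal U$ consist of its normalized differences. Put $M(u)=l^{-1/2}\operatorname{median}_j\langle Y_j,u\rangle$. Choose $\widehat\mu\in\mathcal N$ to minimize $\max_{u\in\mathcal U}|\langle\mu,u\rangle-M(u)|$.

By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, the following holds with probability at least $1-1/n$. For every $u\in\mathcal U$, the empirical distribution function of the centered, uncontaminated projections is within $\delta=C\sqrt{L/m}\le1/12$ of the standard normal one.

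Contamination changes each distribution function by at most $\kappa$. Since $\kappa+\delta\le5/12$,
$$
\max_{u\in\mathcal U}|M(u)-\langle\mu_0,u\rangle|\le C(\kappa+\delta)/\sqrt l.
$$
Compare $\widehat\mu$ with the net point nearest to $\mu_0$, in the direction of their difference. This gives $|\widehat\mu-\mu_0|\le3/n+C(\kappa+\delta)/\sqrt l$. Return the point mass at any parameter with mean $\widehat\mu$. ∎

## References

- Amiraz, C., Krauthgamer, R. and Nadler, B. (2022). Distributed sparse normal means estimation with sublinear communication. *Information and Inference*. arXiv:2102.03060.
- Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Broderick, T., Boyd, N., Wibisono, A., Wilson, A. C. and Jordan, M. I. (2013). Streaming variational Bayes. *NeurIPS*.
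- Campbell, T. and How, J. P. (2014). Approximate decentralized Bayesian inference. *UAI*.
- Chaudhuri, K., Monteleoni, C. and Sarwate, A. D. (2011). Differentially private empirical risk minimization. *JMLR*, 12.
- Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69.
- Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.*, 19.
- Madrid Padilla, C. M., Fan, S. and Lin, L. (2025). Robust and scalable variational Bayes. arXiv:2504.12528.
- Minsker, S. (2019). Distributed statistical estimation and rates of convergence in normal approximation. *Electron. J. Stat.*, 13.
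- Minsker, S., Srivastava, S., Lin, L. and Dunson, D. B. (2017). Robust and scalable Bayes via a median of subset posterior measures. *JMLR*, 18.
- Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*, 27.
- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.
- Szabó, B. and van Zanten, H. (2019). An asymptotic analysis of distributed nonparametric methods. *JMLR*, 20.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6.
- Vitale, R. A. (1996). The Wills functional and Gaussian processes. *Ann. Probab.*, 24.
- Yan, J., Liu, J., Liu, W. and Tu, J. (2025). Robust variational Bayes by min-max median aggregation. arXiv:2512.12676.
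- Zhang, F. and Gao, C. (2020). Convergence rates of variational posterior distributions. *Ann. Statist.*, 48.
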